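\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newcommand{\mR}{\mathbb{R}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bD}{\boldsymbol{\Delta}}
\newcommand{\hbeta}{\hat{\boldsymbol{\beta}}}
\newcommand{\sbeta}{\boldsymbol{\beta}^{\star}}
\newcommand{\tsbeta}{\tilde{\boldsymbol{\beta}}^{\star}}
\newcommand{\ball}{\mathbf{B}^p(r)}
\newcommand{\Rn}{\widehat{R}_n}
\newcommand{\eps}{\varepsilon}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
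\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Short Proof of the Oracle Inequality and Uniqueness for Robust
High-Dimensional Regression with Coefficient Thresholding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust regression with coefficient thresholding, introduced by Liu, Zhang, Xue,
Song and Kang, combines a smooth thresholding function, the pseudo-Huber loss and
a group penalty in one nonconvex program. Their main theorem states that every
stationary point obeys an oracle inequality and that the global minimizer is
unique. We give a short proof that needs no uniform convergence of gradients or
Hessians. In the thresholded coordinates, stationary points satisfy a convex
inequality of Lasso type, and one application of the contraction inequality gives
the error bound. Uniqueness holds almost surely because the minimizer can be read
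off from the derivative of the optimal value with respect to the data. The
constants are explicit, and the sample size conditions of the original theorem
are not needed. We also prove uniqueness of the stationary point at sample size of
order $s_0\log p$, and we show that the error bound can fail if stationarity is
enlarged to include all local minimizers on the boundary of the constraint set.
\end{abstract}

\noindent{\small\textbf{\textit{Keywords---}} Envelope theorem; Nonconvex
optimization; Oracle inequality; Thresholding function.}

\section{Introduction}

The Lasso \citep{tibshirani1996} and the group Lasso \citep{yuan2006} are standard
tools for sparse regression, but strongly correlated predictors and outlying
responses can degrade them. Both difficulties arise in imaging studies. To address
them, \citet{liu2021} passed each coefficient through a smooth thresholding
function and measured the residuals by the pseudo-Huber loss. The resulting
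program is nonconvex, so its theory has to cover stationary points as well as
global minimizers.

Several general approaches to such programs are available. \citet{loh2015} and
\citet{loh2017} rely on restricted strong convexity of the empirical risk, and
\citet{elsener2018} on a margin condition that makes the population risk strongly
convex. \citet{mei2018} study the landscape of the population risk and transfer it
to the sample by uniform convergence of gradients and Hessians. \citet{liu2021}
take the last route. They bound three derivatives of the thresholding map, analyze
the population gradient and Hessian, and control the empirical directional
gradient and restricted Hessian uniformly. This leads to their main result,
Theorem~2, which concerns $n$ observations, $p$ predictors and a true coefficient
vector with $s_0$ nonzero entries. If $n\ge C_5s_0\log p$ and
$\lambda\ge C_\lambda\sqrt{(\log p)/n}$, then with probability at least $1-\delta$,
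(a) every stationary point has $\ell_2$ error at most
$r_s=C_4\sqrt{(s_0\log p)/n+s_0\lambda^2}$, and (b) the global minimizer is unique,
provided also that $n\ge C_6\log^2p$ and $r_s$ is below a constant
$\eps_0$.\footnote{Statement numbers refer to the arXiv version. Our comparisons
are based on its main text. We have not examined its supplementary file or the
journal version.}

In this paper we prove that theorem from two observations. First, the thresholding
map acts on each coordinate separately, preserves signs, and has derivative between
two positive constants. The stationarity equation therefore implies, up to
constants, the basic inequality of a convex group Lasso, and only the
\emph{values} of a convex Lipschitz empirical risk need to be controlled. Second,
uniqueness of the global minimizer requires no curvature and no sparsity. The
optimal value is a Lipschitz function of the data, and wherever it is
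differentiable, its gradient determines the minimizer.

The tools we use are known. Symmetrization and contraction for a Lipschitz loss,
combined with localization by convexity, are the method of \citet{vandegeer2008}
for the convex Lasso; see \citet{chinot2020} for general norm penalties.
\citet[Remark~2]{liu2021} write their program in the thresholded coordinates in
order to compare it with the adaptive Lasso. \citet{nishiyama2026} studies a
different coordinatewise reparametrization, flat at the origin, near a preliminary
estimator. Obtaining generic uniqueness from differentiability of an optimal value
is classical in optimization \citep{danskin1967,ekeland1976}. The closest
statistical work is \citet{cox2020}, who proves almost sure uniqueness by
differentiating the objective in the data. His application to penalized least
squares assumes a design of full column rank. We differentiate in the design as
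well as the response, which allows $p>n$. Our contribution is the reduction of the
nonconvex problem to these arguments.

Specifically, we show that (i) the oracle inequality holds for every $n$, with
explicit constants, and (ii) the global minimizer is almost surely unique for every
$n$, $p$ and $\lambda>0$. Together these give Theorem~2 of \citet{liu2021}. Two
complements, which are not used in that proof, show that (iii) the stationary point
is unique once $\sqrt{s_0}\lambda$ is small, and (iv) local minimizers on the
boundary of the constraint set obey the oracle inequality when its radius is large
enough, but not in general.

Section~\ref{sec:method} describes the estimator and states the basic inequality.
Section~\ref{sec:theory} presents the theoretical results, and
Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:main} contains the entire
proof of the main theorem, and Appendix~\ref{app:more} proves the complements.

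\section{Methodology}\label{sec:method}

Subsection~\ref{sec:estimator} recalls the estimator, and
Subsection~\ref{sec:basic} connects it to a convex function.

\subsection{The Estimator and its Stationary Points}\label{sec:estimator}

We observe $y_i=\bx_i^T\sbeta+\eps_i$ for $i=1,\dots,n$. The pairs
$(\bx_i,\eps_i)$ are independent copies of $(\bx,\eps)\in\mR^p\times\mR$, the error
$\eps$ is independent of $\bx$, and $p\ge2$. Given $\omega,\tau,\eta>0$, the
pseudo-Huber loss and the thresholding function are
\[
L(u)=\omega^2\Big\{\sqrt{1+u^2/\omega^2}-1\Big\},\qquad
g(u)=1+\frac1\pi\arctan\frac{u-\eta}{\tau}-\frac1\pi\arctan\frac{u+\eta}{\tau}.
\]
Let $f(u)=ug(u)$ and $G(\bbeta)=(f(\beta_1),\dots,f(\beta_p))^T$. The coordinates
are partitioned into $B$ groups of size at most $d$, and
$N(\bv)=\sum_{b=1}^B\|\bv_b\|_2$ is the group norm. For $\lambda>0$, the program of
\citet{liu2021} is
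\begin{equation}\label{prog}
\min_{\bbeta\in\ball}F(\bbeta),\qquad
F(\bbeta)=\Rn(\bbeta)+\lambda N(\bbeta),\qquad
\Rn(\bbeta)=\frac1n\sum_{i=1}^nL\big(y_i-\bx_i^TG(\bbeta)\big),
\end{equation}
where $\ball=\{\bbeta:\|\bbeta\|_2\le r\}$. We call $\bbeta\in\ball$
\emph{stationary} if
\begin{equation}\label{stat}
\nabla\Rn(\bbeta)+\lambda\bz=\bzero\quad\text{for some }\bz\in\partial N(\bbeta).
\end{equation}
Here $\|\bz_b\|_2\le1$ for all $b$, and $\bz_b=\bbeta_b/\|\bbeta_b\|_2$ when
$\bbeta_b\ne\bzero$. This is the subgradient condition by which
\citet[Theorem~3 and Remark~7]{liu2021} measure stationarity.
Subsection~\ref{sec:more} treats the wider notion that allows a Lagrange multiplier
for the constraint.

The loss satisfies $|L'|\le\omega$, and $L''(u)=(1+u^2/\omega^2)^{-3/2}\in(0,1]$
decreases in $|u|$. The function $g$ is even and less than one, and for $u\ge0$,
\[
0\le ug'(u)=\frac{\tau u}{\pi}\Big\{\frac1{\tau^2+(u-\eta)^2}
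-\frac1{\tau^2+(u+\eta)^2}\Big\}
\le\frac{\tau(|u-\eta|+\eta)}{\tau^2+(u-\eta)^2}\le1+\frac\eta\tau .
\]
With $k=g(0)=(2/\pi)\arctan(\tau/\eta)>0$ and $K=2+\eta/\tau$, it follows that
\begin{equation}\label{slopes}
k\le g\le1,\qquad k\le f'\le K .
\end{equation}
We write $a=k/K$. By \eqref{slopes}, $G$ is a bijection of $\mR^p$ that preserves
supports and satisfies $\|G(\bbeta)\|_2\le\|\bbeta\|_2$. As in \citet{liu2021}, the
target of estimation is $\tsbeta=G^{-1}(\sbeta)$.

\subsection{A Convex Inequality for Stationary Points}\label{sec:basic}

Define the empirical and population excess risks
\[
M_n(\bv)=\frac1n\sum_{i=1}^n\big\{L(\eps_i-\bx_i^T\bv)-L(\eps_i)\big\},\qquad
M(\bv)=\mE M_n(\bv).
\]
The function $M_n$ is convex, $M_n(\bzero)=0$, and
$\Rn(\bbeta)-\Rn(\tsbeta)=M_n(G(\bbeta)-\sbeta)$. The next lemma is deterministic.

\begin{lemma}[Basic inequality]\label{lem:basic}
Let $\sbeta$ have $s_0$ nonzero entries. If $\bbeta$ is stationary, or if
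$F(\bbeta)\le F(\tsbeta)$, then $\bD=G(\bbeta)-\sbeta$ satisfies
\begin{equation}\label{basic}
M_n(\bD)+a\lambda N(\bD)\le\frac2k\sqrt{s_0}\,\lambda\|\bD\|_2 .
\end{equation}
\end{lemma}

\begin{remark}
The thresholding map enters \eqref{basic} only through the constants $a$ and $k$.
The left side is convex and vanishes at the origin, and the right side is positively
homogeneous. Hence \eqref{basic} remains true when $\bD$ is shrunk toward the
origin, even though the shrunken vector need not come from a stationary point or a
feasible one.
\end{remark}

\section{Theoretical Properties}\label{sec:theory}

Subsection~\ref{sec:stat} states the main theorem, and Subsection~\ref{sec:more}
gives the two complements.

\subsection{Statistical Guarantee}\label{sec:stat}

We use the following part of Assumption~1 of \citet{liu2021}.

\begin{assumption}\label{ass}
\begin{itemize}
\item[(a)] For some $\sigma,\gamma>0$, we have $\mE\bx=\bzero$,
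$\mE[\bx\bx^T]\succcurlyeq\gamma\sigma^2I$, and
$\mE\exp(\bx^T\bv)\le\exp(\sigma^2\|\bv\|_2^2/2)$ for all $\bv\in\mR^p$.
\item[(b)] The vector $\sbeta$ has $s_0\ge1$ nonzero entries, and $\|\sbeta\|_2\le r$.
\item[(c)] Both $\bx$ and $\eps$ have Lebesgue densities.
\end{itemize}
\end{assumption}

Their remaining conditions, namely a minimal signal strength, $s_0=o(n)$, and the
symmetry and shape of the error density, are not needed. They also work with
$\|\tsbeta\|_2\le r/3$. We state a bound on $\|\tsbeta\|_2$ wherever one is used.

\subsubsection{Population and Empirical Excess Risk}

Put $T=\sigma\sqrt{32/\gamma}$ and $\kappa=\frac14\gamma\sigma^2\,\mE L''(|\eps|+2rT)$.
The constant $\kappa$ is positive for every error distribution.

\begin{lemma}[Quadratic growth]\label{lem:pop}
Under Assumption~\ref{ass}(a), $M(\bv)\ge\kappa\|\bv\|_2^2$ whenever $\|\bv\|_2\le2r$.
\end{lemma}

\begin{lemma}[Uniform deviation]\label{lem:dev}
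Let $\phi(e,u)$ be measurable and $\ell$-Lipschitz in $u$, with $\phi(e,0)=0$. Under
Assumption~\ref{ass}(a), for each $R>0$, with probability at least $1-\delta$,
\[
\sup_{N(\bv)\le R}\Big|\frac1n\sum_{i=1}^n\phi(\eps_i,\bx_i^T\bv)
-\mE\phi(\eps,\bx^T\bv)\Big|\le\frac{8\ell R\sigma}{\delta}\sqrt{\frac{d\log p}{n}} .
\]
\end{lemma}

\subsubsection{Oracle Inequality and Uniqueness}

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{ass} holds, and let $n\ge1$ and $\delta\in(0,1)$. Set
$C_\lambda=16\omega\sigma\sqrt d/(a\delta)$ and $C_4=4/(\kappa k^2)$.
\begin{itemize}
\item[(a)] If $\lambda\ge C_\lambda\sqrt{(\log p)/n}$, then with probability at least
$1-\delta$, every stationary point $\hbeta$ satisfies
\begin{equation}\label{oracle}
\|\hbeta-\tsbeta\|_2\le C_4\sqrt{s_0}\,\lambda .
\end{equation}
If $\|\tsbeta\|_2\le r$, then on the same event every global minimizer of
\eqref{prog} satisfies \eqref{oracle}.
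\item[(b)] For every $\lambda>0$, with probability one, \eqref{prog} has exactly one
global minimizer.
\end{itemize}
\end{theorem}

\begin{remark}
Since $C_4\sqrt{s_0}\,\lambda\le r_s$, Theorem~\ref{thm:main} contains Theorem~2 of
\citet{liu2021}, whatever the values of $C_5$, $C_6$ and $\eps_0$. The constants do
not depend on $n$, $p$ or $s_0$. The error distribution enters only through
$\kappa$, and some such dependence is unavoidable because the scale of $\eps$ is
unrestricted. Assumption~\ref{ass}(c) is used only for part (b), and it is the only
assumption that part (b) uses.
\end{remark}

\subsection{Further Properties of Stationary Points}\label{sec:more}

The introduction of \citet{liu2021} also announces uniqueness of the
\emph{stationary point} when $n\ge Cs_0\log^2p$. The same lemmas give this
conclusion with one logarithm fewer.

\begin{theorem}\label{thm:stationary}
Suppose that Assumption~\ref{ass}(a)--(b) holds and $\|\tsbeta\|_2\le r/3$. For each
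$\delta\in(0,1)$ there are constants $C',c>0$, independent of $n$, $p$ and $s_0$,
with the following property. If $\lambda\ge C'\sqrt{(\log p)/n}$ and
$\sqrt{s_0}\,\lambda\le c$, then with probability at least $1-\delta$ there is exactly
one stationary point, and it is the unique global minimizer of \eqref{prog}.
\end{theorem}

For $\lambda=C'\sqrt{(\log p)/n}$, the condition reads $n\ge(C'/c)^2s_0\log p$. No
density is assumed, so discrete errors are covered.

Next, call $\bbeta\in\ball$ a \emph{KKT point} if
$\nabla\Rn(\bbeta)+\lambda\bz+\mu\bbeta=\bzero$ for some $\bz\in\partial N(\bbeta)$ and
some $\mu\ge0$, with $\mu=0$ unless $\|\bbeta\|_2=r$. Every local minimizer of
\eqref{prog} is a KKT point.

\begin{prop}\label{prop:boundary}
\begin{itemize}
\item[(a)] If $\|\tsbeta\|_2\le ar$, then Theorem~\ref{thm:main}(a) holds for all KKT
points.
\item[(b)] There is a fixed Gaussian model with $p=2$, satisfying Assumption~1 of
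\citet{liu2021} and $\|\tsbeta\|_2\le r/3$, with the following property. If
$n\to\infty$ and $\lambda\to0$, then with probability tending to one, \eqref{prog} has
a local minimizer at distance at least $3/4$ from $\tsbeta$.
\end{itemize}
\end{prop}

\begin{remark}\label{rem:landscape}
Thus the original theorem cannot be extended from \eqref{stat} to all KKT points
without a further condition such as the one in part (a). The same example violates
the inequality
$\la\bbeta-\tsbeta,\nabla\mE\Rn(\bbeta)\ra\ge T_0\|\bbeta-\tsbeta\|_2^2$, with
$T_0>0$, that Lemma~1(a) of \citet{liu2021} states on all of $\ball$. Our proof does
not use that inequality. It pairs the gradient with the vector whose entries are
$\Delta_j/f'(\beta_j)$, which cancels the Jacobian of $G$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

The oracle inequality for robust regression with coefficient thresholding follows
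from a convex basic inequality and one uniform bound on the excess risk. Uniqueness
of the global minimizer follows separately from the envelope identity. The first
argument uses convexity of the pseudo-Huber loss, so it does not extend as written
to losses such as Tukey's biweight. Our constants also deteriorate as
$\tau/\eta\to0$, and it would be interesting to know which guarantees hold uniformly
in that limit.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
Let $A=\{b:\sbeta_b\ne\bzero\}$, so that $|A|\le s_0$. Write $N_A$ and $N_{A^c}$ for
the parts of the sum $N$ over $A$ and over its complement. We claim that
\begin{equation}\label{split}
M_n(\bD)\le\frac\lambda kN_A(\bD)-a\lambda N_{A^c}(\bD).
\end{equation}
Adding $a\lambda N(\bD)$ to both sides then gives \eqref{basic}, because $a\le1/k$ and
$N_A(\bD)\le\sqrt{s_0}\|\bD\|_2$.

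Suppose that $\bbeta$ is stationary. By the chain rule, \eqref{stat} says that
$\partial_jM_n(\bD)=-\lambda z_j/f'(\beta_j)$. Convexity of $M_n$ gives
\begin{equation}\label{pair}
M_n(\bD)\le\la\nabla M_n(\bD),\bD\ra=-\lambda\sum_{j=1}^p\frac{z_j\Delta_j}{f'(\beta_j)} .
\end{equation}
By Cauchy--Schwarz, a group $b\in A$ contributes at most $\lambda\|\bD_b\|_2/k$. In a
group $b\notin A$ we have $\Delta_j=g(\beta_j)\beta_j$ and $z_j\beta_j\ge0$, so
\eqref{slopes} yields
\[
\sum_{j\in b}\frac{z_j\Delta_j}{f'(\beta_j)}\ge a\sum_{j\in b}z_j\beta_j
=a\|\bbeta_b\|_2\ge a\|\bD_b\|_2 .
\]
This proves \eqref{split}. If instead $F(\bbeta)\le F(\tsbeta)$, then
\[
M_n(\bD)\le\lambda N(\tsbeta)-\lambda N(\bbeta)
\le\lambda N_A(\bbeta-\tsbeta)-\lambda N_{A^c}(\bbeta),
\]
and \eqref{split} again follows from \eqref{slopes}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pop}]
For a unit vector $\bw$, integrating the tail bound
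$\mP(|\bx^T\bw|>t)\le2e^{-t^2/(2\sigma^2)}$ gives $\mE(\bx^T\bw)^4\le16\sigma^4$. Hence
\begin{equation}\label{trunc}
\mE\big[(\bx^T\bw)^2\,I\{|\bx^T\bw|\le T\}\big]
\ge\gamma\sigma^2-16\sigma^4/T^2=\gamma\sigma^2/2 .
\end{equation}
Let $u=\bx^T\bv$. By independence, $\mE[L'(\eps)u]=0$. Taylor's theorem therefore gives
\[
M(\bv)\ge\tfrac12\mE\big[L''(|\eps|+|u|)\,u^2\big]
\ge\tfrac12\,\mE L''(|\eps|+2rT)\cdot\mE\big[u^2I\{|u|\le T\|\bv\|_2\}\big]
\ge\kappa\|\bv\|_2^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dev}]
Let $e_1,\dots,e_n$ be independent uniform signs, independent of the data. We use
two textbook inequalities. The symmetrization inequality
\citep[Lemma~2.3.1]{vaart1996} states that, for i.i.d.\ $Z_i$ and a class of
integrable functions $\psi$,
\[
\mE\sup_\psi\Big|\sum_i\{\psi(Z_i)-\mE\psi(Z_i)\}\Big|
\le2\,\mE\sup_\psi\Big|\sum_ie_i\psi(Z_i)\Big| .
\]
The contraction inequality \citep[Theorem~4.12]{ledoux1991} states that, for a
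bounded set $\mathcal T\subset\mR^n$ and $\ell$-Lipschitz functions $\phi_i$ vanishing
at zero,
\[
\mE\sup_{\mathbf t\in\mathcal T}\Big|\sum_ie_i\phi_i(t_i)\Big|
\le2\ell\,\mE\sup_{\mathbf t\in\mathcal T}\Big|\sum_ie_it_i\Big| .
\]
Apply the first, and then the second conditionally on the data. With
$\bw=n^{-1}\sum_ie_i\bx_i$, the supremum in the lemma has expectation at most
\[
4\ell\,\mE\sup_{N(\bv)\le R}|\bw^T\bv|\le4\ell R\sqrt d\;\mE\|\bw\|_\infty
\le4\ell R\sigma\sqrt{2d\log(2p)/n}.
\]
Here we used $\|\bv\|_1\le\sqrt d\,N(\bv)$ and the fact that each $w_j$ is
$(\sigma^2/n)$-sub-Gaussian. Since $\log(2p)\le2\log p$, Markov's inequality finishes
the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $R=8s_0\lambda/(a\kappa k^2)$. Apply Lemma~\ref{lem:dev} to
$\phi(e,u)=L(e-u)-L(e)$, with $\ell=\omega$. With probability at least $1-\delta$,
\[
|M_n(\bv)-M(\bv)|\le a\lambda R/2\qquad\text{whenever }N(\bv)\le R .
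\]
Work on this event. Let $\hbeta$ be one of the points in the statement, and put
$\bD=G(\hbeta)-\sbeta$. Then $\|\bD\|_2\le2r$, and $\bD$ satisfies \eqref{basic}.

Let $\bv=t\bD$, where $t\in(0,1]$ is the largest number with $N(t\bD)\le R$. Since
$M_n(t\bD)\le tM_n(\bD)$, the vector $\bv$ also satisfies \eqref{basic}. By
Lemma~\ref{lem:pop} and the arithmetic--geometric mean inequality,
\[
\kappa\|\bv\|_2^2-\frac{a\lambda R}2+a\lambda N(\bv)
\le\frac2k\sqrt{s_0}\,\lambda\|\bv\|_2
\le\frac\kappa2\|\bv\|_2^2+\frac{a\lambda R}4 .
\]
Thus $\frac\kappa2\|\bv\|_2^2+a\lambda N(\bv)\le\frac34a\lambda R$. In particular
$N(\bv)<R$, which forces $t=1$. We conclude that
\begin{equation}\label{errors}
N(\bD)\le R,\qquad\|\bD\|_2\le\rho:=\frac{4\sqrt{s_0}\,\lambda}{\kappa k}.
\end{equation}
Finally, $\|\hbeta-\tsbeta\|_2\le\|\bD\|_2/k$ by \eqref{slopes}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
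Regard the data $D=(\bx_i,y_i)_{i\le n}$ as a point of $\mR^{n(p+1)}$, and let
$V(D)=\min_{\bbeta\in\ball}F(\bbeta;D)$. The minimum is attained by compactness. Since
$|L'|\le\omega$ and $\|G(\bbeta)\|_2\le r$, the functions $F(\bbeta;\cdot)$ share a
Lipschitz constant, so $V$ is Lipschitz. By Rademacher's theorem, a Lipschitz function
on Euclidean space is differentiable Lebesgue almost everywhere. The law of $D$ has a
density, so $V$ is almost surely differentiable at $D$.

Fix such a $D$, and let $\hbeta$ be any minimizer. The function
$F(\hbeta;\cdot)-V(\cdot)$ is nonnegative and vanishes at $D$, so its gradient at $D$
is zero. That is, for every $i$,
\[
\partial_{y_i}V=\frac1nL'\big(y_i-\bx_i^TG(\hbeta)\big),\qquad
\nabla_{\bx_i}V=-(\partial_{y_i}V)\,G(\hbeta).
\]
If $\partial_{y_i}V\ne0$ for some $i$, then
$\hbeta=G^{-1}(-\nabla_{\bx_i}V/\partial_{y_i}V)$ is determined by $D$. Otherwise the
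first identity gives $\nabla\Rn(\hbeta)=\bzero$, so $t\mapsto F(t\hbeta)$ has derivative
$\lambda N(\hbeta)$ at $t=1$. This derivative cannot be positive, because $t=1$
minimizes the function on $[0,1]$. Hence $\hbeta=\bzero$. In both cases there is only
one minimizer.
\end{proof}

\section{Proofs for Subsection~\ref{sec:more}}\label{app:more}

\begin{proof}[Proof of Theorem~\ref{thm:stationary}]
We first show that stationary points are sparse, and then use curvature along sparse
directions. This is the scheme of \citet{mei2018}; see also \citet{zhang2012}. Here
both steps follow from Lemma~\ref{lem:dev}.

We intersect four events, each of probability at least $1-\delta/4$. The first is the
event in the proof of Theorem~\ref{thm:main}(a), on which \eqref{errors} holds. The
other three come from Lemma~\ref{lem:dev} below. Throughout, $C$ denotes constants
independent of $n$, $p$, $s_0$ and $\lambda$. If $C_4c<2r/3$, every global minimizer
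is interior and hence stationary. It remains to rule out two distinct stationary
points.

\emph{Step 1: sparsity.} Put $R'=R+4K\sigma^2\rho^2/\lambda$ and
$m_0=2K\sigma^2R'/\lambda$, so that $m_0\le Cs_0$. For $C'$ large,
Lemma~\ref{lem:dev} gives $|M_n-M|\le\lambda R'/(8K)$ on $\{N\le2R'\}$. Also
$0\le M(\bv)\le\sigma^2\|\bv\|_2^2/2$ for all $\bv$, by Taylor's theorem and
$0\le L''\le1$.

Let $\bbeta$ be stationary with $m\ge1$ nonzero groups. Set $\bu_b=-(R'/m)\bz_b$ on
these groups and $\bu_b=\bzero$ elsewhere. Then $N(\bu)=R'$ and
$\|\bu\|_2^2=R'^2/m$. By stationarity and convexity,
\[
\frac{\lambda R'}K\le\la\nabla M_n(\bD),\bu\ra\le M_n(\bD+\bu)-M_n(\bD)
\le\sigma^2\Big(\rho^2+\frac{R'^2}m\Big)+\frac{\lambda R'}{4K}
\le\frac{\sigma^2R'^2}m+\frac{\lambda R'}{2K}.
\]
Hence $m\le m_0$.

\emph{Step 2: an upper bound on the curvature.} Let $\bbeta\ne\bbeta'$ be stationary,
with subgradients $\bz,\bz'$ and errors $\bD,\bD'$. Put $\bh=\bD'-\bD\ne\bzero$ and
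\[
H=\la\nabla M_n(\bD')-\nabla M_n(\bD),\bh\ra/\|\bh\|_2^2 .
\]
The function $f''=2g'+ug''$ is rational, has no real poles and vanishes at infinity,
so $K_2=\sup|f''|$ is finite. By Taylor's theorem, both $h_j/f'(\beta_j)$ and
$h_j/f'(\beta_j')$ are within $K_2(\beta_j'-\beta_j)^2/(2k)$ of $\beta_j'-\beta_j$.
Stationarity, the bounds $|z_j|,|z_j'|\le1$ and monotonicity of $\partial N$ give
\[
H\|\bh\|_2^2\le-\lambda\la\bz'-\bz,\bbeta'-\bbeta\ra
+\frac{\lambda K_2}k\|\bbeta'-\bbeta\|_2^2\le\frac{\lambda K_2}{k^3}\|\bh\|_2^2 .
\]

\emph{Step 3: a lower bound on the curvature.} The unit vector $\bw=\bh/\|\bh\|_2$ has
at most $2m_0$ nonzero groups, so $N(\bw)\le\sqrt{2m_0}$. By the mean value theorem,
$H=n^{-1}\sum_iL''(\zeta_i)(\bx_i^T\bw)^2$, where
$|\zeta_i-\eps_i|\le|\bx_i^T\bD|+|\bx_i^T\bD'|$. Since $L''\ge0$ and
$|L'''|\le1/\omega$,
\[
H\ge\frac1n\sum_{i=1}^nL''(\eps_i)\min\{(\bx_i^T\bw)^2,T^2\}
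-\frac{T^2}{\omega n}\sum_{i=1}^n\big(|\bx_i^T\bD|+|\bx_i^T\bD'|\big).
\]
Apply Lemma~\ref{lem:dev} to $\phi(e,u)=L''(e)\min\{u^2,T^2\}$ with radius
$\sqrt{2m_0}$. By \eqref{trunc}, the first term is at least
$2\kappa-C\sqrt{s_0}\,\lambda$. Apply the lemma also to $\phi(e,u)=|u|$ with radius
$R$. By \eqref{errors}, the subtracted term is at most $C(\rho+R\lambda)$. Therefore
\[
2\kappa-C(\sqrt{s_0}\,\lambda+s_0\lambda^2)\le H\le\lambda K_2/k^3 .
\]
This is impossible when $\lambda\le\sqrt{s_0}\,\lambda\le c$ and $c$ is small enough.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:boundary}]
(a) It suffices to prove \eqref{basic} when $\|\bbeta\|_2=r$. The multiplier adds the
term $-\mu\sum_j\beta_j\Delta_j/f'(\beta_j)$ to the right side of \eqref{pair}. By the
mean value theorem, $\Delta_j/f'(\beta_j)=c_j(\beta_j-\tilde\beta_j^\star)$ with
$a\le c_j\le1/a$. The added term is nonpositive, because
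\[
\sum_jc_j\beta_j(\beta_j-\tilde\beta_j^\star)
\ge\frac12\sum_jc_j\big\{\beta_j^2-(\tilde\beta_j^\star)^2\big\}
\ge\frac12\big(ar^2-\|\tsbeta\|_2^2/a\big)\ge0 .
\]

(b) Let $U,W,\eps$ be independent standard normal variables. Take $\bx=(4U+W,U)^T$,
$\sbeta=(1,0)^T$, $\eta=1/2$, $r=4$ and groups of size one. The design conditions hold
with $\sigma^2=18$ and $\gamma=1/324$. The residual $y-\bx^TG(\bbeta)$ is centered
normal with variance $1+q(\bbeta)$, where
\[
q(\bbeta)=\{4-4f(\beta_1)-f(\beta_2)\}^2+\{1-f(\beta_1)\}^2 .
\]
Hence $\mE\Rn(\bbeta)$ is a strictly increasing function of $q(\bbeta)$.

Let $S=\{\bbeta\in\mathbf B^2(4):|\beta_1|\le1/4\}$ and
$\Gamma=\{\bbeta\in S:|\beta_1|=1/4\}$. As $\tau\to0$, we have $f(\pm1/4)\to0$,
$f(4/3)\to4/3$ and $f(4)\to4$. On $\Gamma$ we also have
$|f(\beta_2)|\le|\beta_2|\le\sqrt{255}/4<4$. Consequently,
\[
q(0,4)\to1,\qquad
\liminf_{\tau\to0}\,\min_\Gamma q\ge1+\big(4-\sqrt{255}/4\big)^2>1 .
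\]
Fix $\tau$ so small that $q(0,4)<\min_\Gamma q$ and $f(4/3)>1$. Then
$\tsbeta=(\tilde\beta_1^\star,0)^T$ with $1<\tilde\beta_1^\star<4/3=r/3$.

By Lemma~\ref{lem:dev} and $\lambda\to0$, we have $F(0,4)<\min_\Gamma F$ with
probability tending to one. On this event, a minimizer of $F$ over the compact set
$S$ has $|\beta_1|<1/4$. It is therefore a local minimizer of \eqref{prog}, and its
distance from $\tsbeta$ is at least $3/4$.

In the same way, $\mE\Rn$ has a local minimizer $\bbeta^\circ\ne\tsbeta$ on the ball.
The segment from $\bbeta^\circ$ to $\tsbeta$ is feasible, so
$\la\bbeta^\circ-\tsbeta,\nabla\mE\Rn(\bbeta^\circ)\ra\le0$. This proves the claim in
Remark~\ref{rem:landscape}.
\end{proof}

\end{document}
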